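# How many hidden variables can causal structure learning tolerate? Worst-case thresholds for linear Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Markov equivalence class of a sparse directed acyclic graph (DAG) on $p$ observed variables is identifiable, in a faithful linear Gaussian model with $h$ hidden variables whose direct effects are evenly spread. Let $k$ and $\ell$ bound the in- and out-degrees, and let $\kappa$ bound a condition number of the precision matrix given the hidden variables. Identifiability holds when $p/h$ exceeds a constant multiple of $\kappa k\ell^2$. It fails in the worst case when $p/h$ lies between 4 and a smaller multiple, provided that $k,\ell\ge 21$ and $\kappa\ge C(1+\log\ell/\log k)^2$. In particular, one hidden variable with exactly the same direct effect on every observed variable can conceal the direction of a strong causal effect in a well-conditioned DAG of degree $O(p^{1/3})$, and the exponent $1/3$ is optimal. If incoherence is instead imposed on the low-rank part of the precision matrix, projective planes give examples of the optimal degree, of order $p^{1/2}$, in which every edge can be reversed. Under sparsity, scaling, conditioning and strong faithfulness assumptions, a two-stage estimator is consistent up to a constant factor from either threshold.

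## 1. Introduction

A causal graph can be learned in the presence of hidden confounders only if the confounding is restricted. Frot, Nandy and Maathuis (2019), henceforth FNM, proposed a restriction that suits many applications: the observed variables follow a sparse DAG, and each of a few hidden variables acts directly on many of them. The observed precision matrix is then a difference $K-L$, with $K$ sparse and $L$ of low rank. FNM estimate $K$, pass it to a structure learning algorithm, and prove consistency under conditions on $K$ and $L$.

These conditions do not say how much confounding a given causal system can tolerate, for two reasons.

First, $K$ has the sparsity pattern of the moral graph, whose degree can be the square of the degree of the DAG. Such matrices are very special, so bounds that are tight for general sparse matrices could be wasteful here.

Second, $L$ mixes the effects of the hidden variables with the edge weights of the DAG. A hidden variable can act equally on all observed variables while $L$ is concentrated on a few of them.

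In this paper, we settle both points up to constants, over the range of parameters stated in the abstract. Consider faithful linear Gaussian models with bounded condition number and DAG degree $q$, both bounds being above absolute constants. The number of hidden variables with evenly spread direct effects that can always be tolerated is of order $p/q^3$. More precisely, the order is $p/(\kappa k\ell^2)$, so the out-degree $\ell$ enters twice and the in-degree $k$ once. Beyond this point there are models with identical observed distributions in which a causal effect of constant size points in opposite directions. Knowing the direct effects of the hidden variables does not resolve the ambiguity.

When it is $L$ that is evenly spread, the order is $p/q^2$. For $q-1$ a prime power, we locate this threshold within a factor $2+o(1)$, and within a factor $1+o(1)$ if the skeleton is known. Finally, we show that a thresholding variant of the two-stage approach reaches both thresholds up to constants, under high-dimensional assumptions like those of FNM.

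## 2. Preliminaries

### 2.1. Graphical Models Terminology

The *in-degree*, *out-degree* and *degree* of a DAG are the largest numbers of parents, children and neighbours of a node. Its *skeleton* is the underlying undirected graph. A *v-structure* is a triple $i\to j\leftarrow i'$ with $i$ and $i'$ non-adjacent. A DAG is a *perfect map* of a distribution if its d-separations are exactly the conditional independences of that distribution. DAGs with the same d-separations form a Markov equivalence class. The class is represented by a *CPDAG*, in which an edge is directed when all members orient it in the same way.

We use three standard facts.

- **(F1)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F2)** For Lebesgue-almost all edge weights and error variances, a DAG is a perfect map of its linear Gaussian model (Spirtes et al., 2000, Theorem 3.2).
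- **(F3)** Given the conditional independences of a distribution with a perfect map of degree $q$, the PC algorithm returns the CPDAG and conditions only on sets of size at most $q$ (Kalisch and Bühlmann, 2007).

### 2.2. Background on Incoherence, Expanders and Projective Planes

We write $|x|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute entry. The all-ones vector and matrix are $\mathbf 1$ and $J$.

If $P$ is the orthogonal projector onto the column space of $M$, the *incoherence* of $M$ is $\operatorname{inc}(M)=\max_i|Pe_i|$. A matrix with $p$ rows and rank $h$ has $\operatorname{inc}(M)^2\ge h/p$. We call it *evenly spread* when this bound is attained up to a constant.

For every perfect square $r$, there is an 8-regular multigraph on $r$ vertices whose second eigenvalue is at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory et al., 2006, Theorem 8.2). Average its normalised adjacency matrix with the identity. This gives a symmetric, doubly stochastic matrix $W$ with at most 9 non-zero entries per row and
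$$\|W-J/r\|_2\le 0.95. \tag{1}$$

If $q-1$ is a prime power, there is a projective plane with $q^2-q+1$ points and as many lines. Its line-by-point incidence matrix $E$ has $q$ ones in each row and column, and
$$E^TE=EE^T=(q-1)I+J. \tag{2}$$

## 3. Problem Statement and Suggested Work

### 3.1. Setup and Notations

We work in the Gaussian case of Setting 1 of FNM. A *model* is a triple $(B,D,\Gamma)$ that generates $X\in\mathbb R^p$ by
$$X\leftarrow BX+D^{1/2}\epsilon+\Gamma H,\qquad (\epsilon,H)\sim\mathcal N(0,I_{p+h}).$$
Here $H$ is hidden, $D$ is diagonal and positive, and the edges $j\to i$ with $B_{ij}\neq0$ form a DAG. With $T=(I-B)^{-1}$, the total causal effect of $X_j$ on $X_i$ is $T_{ij}$. The observed covariance matrix is
$$\Sigma=T(D+\Gamma\Gamma^T)T^T .$$

Put $A=D^{-1/2}(I-B)$ and $G=D^{-1/2}\Gamma$. The Woodbury identity gives
$$\Sigma^{-1}=K-L,\qquad K=A^TA,\qquad L=A^TG(I+G^TG)^{-1}G^TA. \tag{3}$$
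The model is *faithful* if its DAG is a perfect map of $\mathcal N(0,K^{-1})$, which is the centred law of $X$ given $H$. In that case $K$ determines the CPDAG.

There are two ways to measure the spread of the hidden variables:
$$\nu_\Gamma=\operatorname{inc}(G)^2,\qquad \nu_L=\operatorname{inc}(L)^2 .$$
The first concerns direct effects, in units of the error standard deviations. It expresses the causal hypothesis by which FNM motivate their method. The second is the quantity that enters their formal assumption (A1).

Let $\mathbb M(k,\ell,\kappa)$ be the set of faithful models with in-degree at most $k$, out-degree at most $\ell$, and
$$\|K\|_\infty\|K^{-1}\|_2\le\kappa .$$
These two factors are the ones bounded in assumption (A6) of FNM. Their product is at most the usual condition number of $K$. Column $i$ of $K$ is supported on $i$, its parents, its children and their other parents. It therefore has at most
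$$d:=k(\ell+1)+1$$
non-zero entries.

The CPDAG is *identifiable* in a set of models if any two members with the same $\Sigma$ have the same CPDAG.

### 3.2. Suggested Constructions

Our main construction starts from a simple observation. For any DAG and any two nodes $a$ and $b$, one suitably chosen hidden variable makes the observed distribution invariant under exchanging $X_a$ and $X_b$. If $a\to b$ lies in a v-structure, the exchange produces a different CPDAG.

We take $a$ to be a source and $b$ a sink. Away from $a$ and its children, the required direct effects are then proportional to the total effects on $X_b$. So we need a sparse, well-conditioned DAG in which very many nodes have the same total effect on one sink.

Repeated averaging along a tree does not achieve this, because nodes close to the sink have much larger effects than the leaves. We cancel those larger effects. A node measures the sum of a bundle of about $\ell$ variables, and its value is subtracted from the next bundle. When the measurements are added up, their errors telescope. We can collect about $k\ell$ measurements, and each bundle variable can carry a tree of about $\kappa$ ancestors. This accounts for the product $\kappa k\ell^2$.

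Our second construction directs all edges from the points of a projective plane to its lines. By (2), moralisation adds only a diagonal matrix and a matrix of rank one. One hidden variable can absorb the latter.

### 3.3. Suggested Estimator

For the positive results we keep the two stages of FNM. The first stage is a variant of the alternating thresholding method of Netrapalli et al. (2014).

> **Algorithm 3.1.** *Input:* the sample covariance matrix $\hat\Sigma_n$, the number $d$, a bound $\zeta\ge\|K\|_\infty$, and tuning parameters $\eta_n,c_n>0$.
>
> 1. Set $\hat K\leftarrow0$. While $\zeta\ge10\eta_n$, repeat the following steps.
>    - Let $\hat L$ be the part of the spectral decomposition of $\hat K-\hat\Sigma_n^{-1}$ with eigenvalues above $4d\zeta$.
>    - Let $\hat K$ be $\hat\Sigma_n^{-1}+\hat L$ with all entries of magnitude at most $\zeta/4$ set to zero.
>    - Halve $\zeta$.
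> 2. Run the PC algorithm on the covariance matrix $\hat K^{-1}$, declaring a partial correlation to be zero when its magnitude is below $c_n/2$.

### 3.4. Previous Work

FNM build on Chandrasekaran et al. (2012), whose identifiability condition requires $\nu_L\lesssim d^{-2}$ in the worst case. Hsu et al. (2011) showed that a condition of the form $\nu_L\lesssim d^{-1}$ suffices to separate a sparse matrix from a low-rank one. Our Lemma A.1 is a version of that principle, and we claim no novelty for it. Taeb et al. (2021) use a condition on the moral degree and the incoherence of latent effects to characterise equivalence classes across several environments.

The familiar example showing that $d^{-1}$ is the right order for general matrices is a block of ones. As a DAG this is a complete graph, so it gives non-identifiability only at $\nu_L\asymp1/q$. This leaves a gap between $q^{-2}$ and $q^{-1}$, which Theorem 4.3 closes. We know of no earlier sharp threshold in terms of direct effects.

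Other work concerns the number of samples needed. Examples are Ren and Zhou (2012) and Peng and Shen (2026) for undirected graphs, and Yu and Honorio (2026) for DAGs. Shah et al. (2020) and Agrawal et al. (2023) remove pervasive confounding by spectral methods. Our examples have equal observed distributions, so they limit every method at every sample size. Asiaee et al. (2026) study generic identifiability in the complementary setting of sparse confounding.

## 4. Theoretical Results

All proofs are given in Appendix A. We begin with the threshold for direct effects.

**Theorem 4.1.** *The CPDAG is identifiable among the models in $\mathbb M(k,\ell,\kappa)$ that satisfy*
$$\nu_\Gamma\le\frac1{4\kappa(\ell+1)d}.$$
*For $k,\ell\ge21$, this condition follows from $\nu_\Gamma\le1/(5\kappa k\ell^2)$.*

Our main result is the converse.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $k,\ell\ge21$, let $\kappa\ge C(1+\log\ell/\log k)^2$, and let the positive integers $p,h$ satisfy*
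$$4\le p/h\le c\,\kappa k\ell^2 .$$
*Then $\mathbb M(k,\ell,\kappa)$ contains $2^h$ models with $p$ observed and $h$ hidden variables such that:*

1. *all have the same $\Sigma$ and the same $\Gamma$;*
2. *$\Gamma$ has rank $h$ and no zero entry, and every model has $\nu_\Gamma\le36h/p$;*
3. *any two models have different skeletons;*
4. *for any two models, there are nodes $a,b$ such that the first CPDAG contains $a\to b$ and the second contains $b\to a$. The total effect of $X_a$ on $X_b$ is at least $1/3$ in the first model and zero in the second.*

*If $h=1$ and $k\ge\ell$, one can take $\Gamma=\gamma\mathbf 1$ for any prescribed $\gamma>0$.*

When incoherence is imposed on $L$, the threshold is different.

**Theorem 4.3.**

*(a) The CPDAG is identifiable among faithful models of degree at most $q$ with $\nu_L<1/(4q^2+2)$. Among faithful models with a given skeleton of degree at most $q$, the condition $\nu_L<1/(2q^2+2)$ suffices.*

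*(b) Let $q-1$ be a prime power, $p=2(q^2-q+1)$ and $\delta>0$. There are two faithful models with one hidden variable, the same $\Sigma$ and the same $q$-regular skeleton, whose CPDAGs are fully directed and disagree on every edge. Both satisfy*
$$\max(\nu_L,\nu_\Gamma)\le\frac{1+\delta}{2(q^2-q+1)},\qquad \|K-I\|_2\le\delta,\qquad \|D^{-1/2}BD^{1/2}\|_2\le\delta .$$

The next statement locates the source of the extra factor $\ell$ in Theorem 4.2. For bounded $\kappa$, this factor disappears if the standardised edge weights form a contraction.

**Proposition 4.4.** *Let $0\le\rho<1$. The CPDAG is identifiable among the models in $\mathbb M(k,\ell,\kappa)$ with $\|D^{-1/2}BD^{1/2}\|_2\le\rho$ and $\nu_\Gamma<(1-\rho)^4/(128\kappa^2d)$.*

Finally, let the model depend on the number $n$ of independent observations.

**Theorem 4.5.** *Consider a sequence of models in $\mathbb M(k_n,\ell_n,\kappa)$ that satisfies (B1)–(B5) below. Then there is a sequence $\eta_n$ for which Algorithm 3.1 returns the true CPDAG with probability tending to one.*

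With $d_n=k_n(\ell_n+1)+1$, the assumptions are:

- **(B1)** (Spread) Either $\nu_\Gamma\le1/\{500\kappa(\ell_n+1)d_n\}$ or $\nu_L\le1/(500d_n)$.
- **(B2)** (Dimension) $p_n=O(n^{1-\alpha})$ for some $0<\alpha<1$.
- **(B3)** (Sparsity) $k_n$ and $\ell_n$ are bounded by a power of $\log n$.
- **(B4)** (Strong faithfulness) Every non-zero partial correlation of $K^{-1}$ given at most $k_n+\ell_n$ variables has magnitude at least $c_n$, where $c_n^{-1}=O(n^{\alpha'})$ and $0\le\alpha'<\alpha/2$.
- **(B5)** (Conditioning) $\|K\|_\infty$ and $\|K^{-1}\|_2$ are bounded.

No bound on the strength of the hidden variables is needed, from above or from below.

To compare Theorems 4.1 and 4.2, take $k,\ell,\kappa$ as in Theorem 4.2 and consider the models with $\nu_\Gamma\le36h/p$. The CPDAG is identifiable if $p/h\ge180\kappa k\ell^2$. If $4\le p/h\le c\kappa k\ell^2$, then every estimator succeeds with probability at most $2^{-h}$ on some model, whatever the sample size.

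The claim about the exponent $1/3$ is the case $h=1$, $k=\ell$ and $\kappa=4C$. Theorem 4.2 then gives examples with $\Gamma=\gamma\mathbf 1$ and degree $O(p^{1/3})$. In the other direction, $1/D_{ii}\le K_{ii}$ and $D_{jj}\le(K^{-1})_{jj}$, so
$$\max_{i,j}D_{jj}/D_{ii}\le\kappa. \tag{4}$$
Hence $\Gamma=\gamma\mathbf 1$ implies $\nu_\Gamma\le\kappa/p$. For bounded $\kappa$, Theorem 4.1 therefore excludes examples of degree $o(p^{1/3})$.

Strong faithfulness, as assumed by FNM, does not remove the obstruction. Fix one pair of models from Theorem 4.2 or 4.3(b), and take independent copies with $p_n=O(n^{1-\alpha})$ variables in total. The degrees and spectra stay bounded. The partial correlations, over all conditioning sets, range over a fixed finite set. Thus (A2), (A3), (A5), (A6) and (A6') of FNM hold, and their (A4) holds with the trivial degree bound $p_n-1$. Only (A1) can exclude the examples.

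For the graphs of Theorem 4.3(b), assumption (A1) asks for $\nu_L=O(q^{-4})$ when its constants are held fixed. Theorem 4.5 works with $\nu_L$ of order $q^{-2}$, and Theorem 4.3(b) shows that no estimator can go further by more than a constant factor.

## 5. Discussion

The hypothesis of a few hidden variables with widespread effects has two natural readings, and they have different limits. At degree $q$ and bounded condition number, an evenly spread $L$ allows of order $p/q^2$ hidden variables. Evenly spread direct effects allow only of order $p/q^3$. A bound on the number of direct causes is not enough: with in-degree 21 and $\kappa=O(\log^2p)$, one evenly spread hidden variable can destroy identifiability at an out-degree of $O(\sqrt p)$.

Our lower bounds are worst-case statements about Gaussian models. The hidden effects are matched to the edge weights, and we make no claim about generic parameters or non-Gaussian errors.

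The restriction $\kappa\ge C(1+\log\ell/\log k)^2$ asks only for a constant when $\ell$ is at most a fixed power of $k$. We have not determined the threshold when $k$ and $\kappa$ both stay bounded and $\ell$ grows. The factor of two in Theorem 4.3 for an unknown skeleton also remains open.

## Appendix A. Proofs

Auxiliary symbols are local to each subsection.

### A.1. Identifiability

**Lemma A.1.** *Suppose that two models have the same $\Sigma$, that both have $\nu_L<1/(2s)$, and that $\Delta=K-K'$ has at most $s$ non-zero entries per column. Then $K=K'$.*

*Proof.* Let $\nu$ be the larger of the two values of $\nu_L$. Let $P$ and $P'$ be the orthogonal projectors onto the column spaces of $L$ and $L'$. Since $\Delta=L-L'$, we have $(I-P)\Delta(I-P')=0$, that is,
$$\Delta=P\Delta+(I-P)\Delta P'.$$
The two terms are orthogonal. If $x$ has at most $s$ non-zero entries, then $|Px|\le\sqrt\nu\sum_i|x_i|\le\sqrt{s\nu}\,|x|$, and likewise for $P'$. As $\Delta$ is symmetric,
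$$\|\Delta\|_F^2\le\|P\Delta\|_F^2+\|P'\Delta\|_F^2\le2s\nu\|\Delta\|_F^2 .$$
Hence $\Delta=0$. ∎

**Lemma A.2.** *Every model in $\mathbb M(k,\ell,\kappa)$ satisfies $\nu_L\le\kappa(\ell+1)\nu_\Gamma$.*

*Proof.* By (3), a unit vector $u$ in the column space of $L$ equals $A^Tg$ for some $g$ in the column space of $G$. We have $|g|^2=u^TK^{-1}u\le\|K^{-1}\|_2$, and $g_j^2\le\nu_\Gamma|g|^2$ for all $j$. The vector $Ae_i$ has squared norm $K_{ii}$ and at most $\ell+1$ non-zero entries. By Cauchy–Schwarz,
$$u_i^2=\langle Ae_i,g\rangle^2\le K_{ii}(\ell+1)\nu_\Gamma\|K^{-1}\|_2 .$$
Maximising over $u$ and $i$ gives the claim. ∎

*Proof of Theorem 4.1.* Lemma A.2 gives $\nu_L\le1/(4d)$. The supports of $K$ and $K'$ share the diagonal, so Lemma A.1 applies with $s=2d-1$. By faithfulness, $K=K'$ implies that the CPDAGs agree. Finally, $(\ell+1)d\le1.25k\ell^2$ for $k,\ell\ge21$. ∎

*Proof of Theorem 4.3(a).* Column $i$ of $K$ is supported on the nodes within distance two of $i$ in the skeleton. There are at most $q^2+1$ of these, including $i$. Apply Lemma A.1 with $s=2q^2+1$, or with $s=q^2+1$ if the skeletons agree. ∎

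*Proof of Proposition 4.4.* Take two such models with the same $\Sigma$, and let $\nu$ be the larger value of $\nu_\Gamma$. For the first model, put $\tilde A=I-D^{-1/2}BD^{1/2}$, so that $A=\tilde AD^{-1/2}$. Let the columns of $U$ be an orthonormal basis of the column space of $G$. Since $x^T\tilde Ax\ge(1-\rho)|x|^2$, the matrix $U^T\tilde A^TU$ has an inverse of norm at most $1/(1-\rho)$. Define
$$\Pi=D^{-1/2}\tilde A^TU\,(U^T\tilde A^TU)^{-1}U^TD^{1/2},$$
with $\Pi=0$ if $G=0$. By (3), $\Pi L=L$.

Put $\chi=2\sqrt\kappa/(1-\rho)\ge2$. By (4), $\|\Pi\|_2\le\chi$, and $|\Pi x|\le\chi\sqrt{2d\nu}\,|x|$ whenever $x$ has at most $2d$ non-zero entries. Define $\Pi'$ in the same way for the second model. Then $\Delta=K-K'=L-L'$ satisfies $\Delta=\Pi\Delta+(I-\Pi)\Delta\Pi'^T$, so
$$\|\Delta\|_F\le(2+\chi)\chi\sqrt{2d\nu}\,\|\Delta\|_F\le2\chi^2\sqrt{2d\nu}\,\|\Delta\|_F .$$
The last factor is less than one by assumption, so $\Delta=0$. ∎

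### A.2. A DAG with Many Equal Total Effects

**Lemma A.3.** *Let $k,\ell\ge21$, let $M\in\{1,3,7,15,\dots\}$, and let $1\le N\le k\ell^2M/800$. There are a DAG on $N$ nodes with weight matrix $B_0$, a node $o$ and a vector $\phi$ with positive entries such that:*

1. *the in-degree is at most $k-1$ and the out-degree is at most $\ell-1$;*
2. *$(I-B_0)^T\phi$ is a positive multiple of $e_o$;*
3. *$\phi_i>1$ for at most $\ell-1$ nodes;*
4. *$\phi_i\ge1$ for at least $N/3$ nodes, and for all nodes if $k\ge\ell$;*
5. *$\|B_0\|_2\le7$ and $\|(I-B_0)^{-1}\|_2\le C_0(1+\log\ell/\log k+\sqrt M)$, where $C_0$ is an absolute constant.*

*Proof.* We describe $B_0$ through the equations $X=B_0X+\epsilon$.

Let $k_0$ be the largest power of two with $k_0\le k-1$. Let $r$ be the largest power of four with $5r\le\ell-1$. Then $k_0\ge k/2$, $r\ge4$ and $r\ge\ell/20$. Put
$$m=\lceil\log r/\log k_0\rceil,\qquad j_0=\lceil\tfrac12\log_2m\rceil,\qquad\theta=2^{-j_0}.$$
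We have $m\le1+2\log\ell/\log k$ and $\sqrt m\le1/\theta\le2\sqrt m$. If $k\ge\ell$, then $m=\theta=1$.

*Step 1: averagers.* Write $r=r_1\cdots r_m$ with integers $2\le r_j\le k_0$. Given $r$ input nodes with values $x\in\mathbb R^r$, regarded as layer 0, an *averager* consists of the following new nodes.

- For $j=1,\dots,m$, split layer $j-1$ into groups of size $r_j$. Give each group one common child, with edge weights $r_j^{-1/2}$. These children form layer $j$.
- Multiply the weights entering layer 1 by $\theta$.
- Append to the single node of layer $m$ a directed path of $j_0$ further nodes, with edge weights 2.

There are at most $2r$ new nodes. The last one is the *output*, and its value is
$$y=r^{-1/2}\mathbf 1^Tx+\eta . \tag{5}$$
Here $\eta$ is a linear combination of the errors of the new nodes, with all coefficients in $[r^{-1/2},1/\theta]$. If $m=1$, the averager is a single node and $\eta$ is its error.

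Let $Y$ and $\epsilon'$ be the vectors of values and errors of the new nodes. Each layer has norm at most $\theta|x|+\sqrt m|\epsilon'|$, so the $m$ layers together have norm at most $|x|+m|\epsilon'|$. The $i$th node of the path has magnitude at most $2^i(\theta|x|+2\sqrt m|\epsilon'|)$, and $\sum_{i\le j_0}2^i\le2/\theta$. Therefore
$$|Y|\le3|x|+9m|\epsilon'|,\qquad|\eta|\le9m|\epsilon'|. \tag{6}$$

*Step 2: the chain.* Let $R=k_0r$. For $t=1,\dots,R$, take a *bundle* of $r$ nodes with values $x_t\in\mathbb R^r$. Attach to it an averager with output $y_t=r^{-1/2}\mathbf 1^Tx_t+\eta_t$.

Make each bundle node the root of its own complete binary tree on $M$ nodes, with unit weights directed towards the root. Let $\xi_t\in\mathbb R^r$ contain the sums of the $M$ errors in each tree of bundle $t$, including the error of the root.

With $W$ as in (1) and $\lambda=1-\theta r^{-1/2}\in[1/2,1)$, add edges so that
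$$x_1=\xi_1,\qquad x_{t+1}=\lambda Wx_t-\lambda r^{-1/2}y_t\mathbf 1+\xi_{t+1}.$$
By (5), the recursion can be written as
$$x_{t+1}=\lambda(W-J/r)x_t-\lambda r^{-1/2}\eta_t\mathbf 1+\xi_{t+1}. \tag{7}$$

Next, split $y_1,\dots,y_R$ into $r$ groups of size $k_0$. Give group $j$ a common child $z_j$, with weights $k_0^{-1/2}$. Attach a final averager to $z_1,\dots,z_r$. Call its output node $o$ and its noise term $\eta_*$.

The resulting graph is acyclic, $o$ is its only sink, and it has at least $RrM\ge k\ell^2M/800$ nodes. Its in-degree is at most $\max(12,k_0)$ and its out-degree is at most $\max(10,r+1)$. This gives property 1.

*Step 3: total effects.* Since $\mathbf 1^T(W-J/r)=0$, equations (5) and (7) give
$$\sqrt r\,y_t=\mathbf 1^T\xi_t+\sqrt r(\eta_t-\lambda\eta_{t-1}),\qquad \eta_0:=0 .$$
Sum over $t$ and use $\sqrt r(1-\lambda)=\theta$. We obtain
$$r\sqrt{k_0}\,X_o=\sum_{t\le R}\mathbf 1^T\xi_t+\theta\sum_{t<R}\eta_t+\sqrt r\,\eta_R+\sqrt{rk_0}\sum_{j\le r}\epsilon_{z_j}+r\sqrt{k_0}\,\eta_* .$$
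Define $\phi$ by writing the right-hand side as $\phi^T\epsilon$. Since $\epsilon=(I-B_0)X$, property 2 holds. The entries of $\phi$ are as follows.

- On the bundles and their trees, $\phi_i=1$.
- On the averagers with $t<R$, we have $0<\phi_i\le1$, and $\phi_i=1$ if $m=1$.
- On averager $R$, the nodes $z_j$ and the final averager, $\phi_i\ge1$.

The last group has at most $5r\le\ell-1$ nodes, which gives property 3.

*Step 4: norms.* Split $B_0$ into five matrices, containing respectively the tree edges, the edges given by $W$, the edges from $y_t$ to $x_{t+1}$, the edges into averager nodes, and the edges into the $z_j$. Their spectral norms are at most $\sqrt2,1,1,2$ and $1$. Hence $\|B_0\|_2\le7$.

Now let $|\epsilon|=1$, and let $x,\xi,\eta,y,z$ denote the stacked vectors. By Cauchy–Schwarz, $|\xi|\le\sqrt M$. The $i$th power of the weight matrix of a binary tree has norm at most $2^{i/2}$. Summing over the depth shows that the non-root tree nodes have total norm at most $3\sqrt M$.

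By (6), $|\eta|\le9m$. By (1) and (7),
$$|x|\le0.95|x|+9m+\sqrt M,\qquad\text{so}\qquad|x|\le20(9m+\sqrt M).$$
By (6) again, the averagers of the chain have total norm at most $3|x|+9m$. Finally, $|z|\le|y|+1$, and the last averager has norm at most $3|z|+9m$. Thus $|X|=O(m+\sqrt M)$, which is property 5.

*Step 5: exactly $N$ nodes.* Keep only the last $N$ nodes of a topological order, and restrict $B_0$ and $\phi$ to them. The retained set contains $o$ and is closed under taking descendants. By block triangularity, the new $(I-B_0)^{-1}$ is a principal submatrix of the old one. Properties 1, 2, 3 and 5 are therefore preserved.

An entry $\phi_i<1$ can occur only in an averager with $t<R$, and only if $m>1$. If any of the at most $2r$ nodes of that averager is retained, then so are all $r$ nodes of bundle $t+1$, on which $\phi$ equals one. This proves property 4. ∎

### A.3. Proof of Theorem 4.2

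The following lemma applies the symmetric rank-one update of quasi-Newton methods (Nocedal and Wright, 2006, Section 6.2) to the error covariance.

**Lemma A.4.** *Fix $B$, $D$, two nodes $a\ne b$ and $\sigma\in\mathbb R$. Put*
$$v=e_b-e_a,\qquad f=T^Tv,\qquad w=\sigma(I-B)v-Df .$$
*If $w^Tf>0$ and $\Gamma=w/\sqrt{w^Tf}$, then $v$ is an eigenvector of $\Sigma$. Whenever $v$ is an eigenvector of $\Sigma$, exchanging $X_a$ and $X_b$ leaves $\Sigma$ unchanged.*

*Proof.* We have $\Sigma v=T(D+\Gamma\Gamma^T)f=T(Df+w)=\sigma v$. The permutation matrix of the exchange is $I-vv^T$, which commutes with any symmetric matrix having $v$ as an eigenvector. ∎

We first treat $h=1$. Fix $\gamma>0$. The number $M$ will be chosen in Step 4.

*Step 1: a model with prescribed direct effects.* Apply Lemma A.3 with $N=p-3$. Add an isolated node $o'$ with $\phi_{o'}=1$. We keep the names $B_0$ and $\phi$, and call these $p-2$ nodes the *core*. Define
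$$u=(I-B_0)^T\phi,\qquad g_i=\min(\phi_i,1),\qquad F=g^T\phi,\qquad\tau=\frac{\gamma^2}{2+2\gamma^2F}.$$
The vector $u$ has support $\{o,o'\}$. At least two entries of $\phi$ are at least one, so $F\ge2$. Moreover,
$$\phi_i^2=g_i\phi_i\max(\phi_i,1)\le g_i\phi_iF,$$
so $|\phi|\le F$. It follows that $\tau|\phi|<1/2$ and $\tau<1/4$.

Add a source $a$ and a sink $b$. In the order (core, $a$, $b$), let
$$B=\begin{pmatrix}B_0&-\tau(\phi-g)&0\\0&0&0\\-\tau u^T&\beta&0\end{pmatrix},\qquad D=\operatorname{diag}(I,\ 2+2\tau,\ 1+\beta-\tau),$$
where
$$\beta=\tfrac12-\tau^2\phi^T(\phi-g)\in[\tfrac14,\tfrac12].$$
By properties 1 and 3 of Lemma A.3, this DAG has in-degree at most $k$ and out-degree at most $\ell$. All error variances lie in $[1,5/2]$.

Row $b$ of $T$ is $(-\tau\phi^T,\tfrac12,1)$, and row $a$ is $e_a^T$. In the notation of Lemma A.4,
$$f=(-\tau\phi,\ -\tfrac12,\ 1),\qquad(I-B)v=(-\tau(\phi-g),\ -1,\ 1+\beta).$$
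With $\sigma=1$ we obtain
$$w=\tau(g,1,1),\qquad w^Tf=\tau(\tfrac12-\tau F)=\tau^2/\gamma^2 .$$
Thus Lemma A.4 applies, with
$$\Gamma^0=\gamma\,(g,1,1).$$
All entries of $\Gamma^0$ lie in $(0,\gamma]$. At least a third of them equal $\gamma$, and all of them do if $k\ge\ell$.

Since $\tau|u|\le8\tau|\phi|\le4$, we have $\|B\|_2\le12$. Write $T_0=(I-B_0)^{-1}$. The core rows of $T$ are $(T_0,\,-\tau T_0(\phi-g),\,0)$, so $\|T\|_2\le\frac32\|T_0\|_2+3$. Hence, for an absolute constant $C_1$,
$$\|K\|_2<C_1,\qquad\|K^{-1}\|_2<C_1\big\{(1+\log\ell/\log k)^2+M\big\}. \tag{8}$$

*Step 2: faithfulness.* The model of Step 1 need not be faithful, so we perturb it. For nearby $(B,D)$ with the same DAG, apply Lemma A.4 with
$$\sigma=\frac{v^TDf}{v^T(I-B)v}.$$
This choice gives $v^Tw=0$, that is, $\Gamma_a=\Gamma_b$. At the parameters of Step 1, the numerator and denominator both equal $2+\beta$. Thus $\sigma$ and $\Gamma$ are well defined and continuous near that point, where they equal $1$ and $\Gamma^0$. By (F2), we can choose $(B,D)$ faithful and as close to that point as we like.

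Now rescale the variables by $S=\operatorname{diag}(\Gamma_i^0/\Gamma_i)$. This gives the model $(SBS^{-1},S^2D,\Gamma^0)$, which has the same DAG and is faithful. Its covariance matrix is $S\Sigma S$. Since $S_{aa}=S_{bb}$, this matrix still has $v$ as an eigenvector.

As the perturbation shrinks, $S$ tends to $I$. We may therefore assume that the final model satisfies (8), has $T_{ba}\ge1/3$, and has all error variances in $[1/2,3]$. Every entry of $G$ then has square at most $2\gamma^2$, while $|G|^2\ge\gamma^2p/9$. Hence $\nu_\Gamma\le18/p$.

*Step 3: the second model.* Exchange the labels $a$ and $b$. The new model is faithful and obeys the same bounds. It has the same $\Sigma$ by Lemma A.4, and the same $\Gamma$ because $\Gamma^0_a=\Gamma^0_b$.

Since $\phi_{o'}=g_{o'}$, the only neighbour of $o'$ in the first DAG is $b$. In the second DAG it is $a$. The skeletons therefore differ. The first DAG has the v-structure $a\to b\leftarrow o'$, and the second has $b\to a\leftarrow o'$. By (F1), the two CPDAGs orient the edge between $a$ and $b$ in opposite directions. In the second DAG, $b$ is a source, so the total effect of $X_a$ on $X_b$ is zero.

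*Step 4: constants and general $h$.* Take $C=2C_1^2$, and let $M$ be the largest element of $\{1,3,7,\dots\}$ with $M\le\kappa/C$. The assumption on $\kappa$ ensures that $M$ exists, and $M\ge\kappa/(3C)$. The product of the two bounds in (8) is at most $\kappa$. With $c=1/(2400C)$, we have $p/h\le k\ell^2M/800$.

Split the $p$ variables into $h$ blocks of size $\lfloor p/h\rfloor$ or $\lceil p/h\rceil$. Steps 1–3 apply to each block. Make the blocks independent, each with its own hidden variable, and choose either of the two models in each block. This gives $2^h$ faithful models with the same $\Sigma$ and the same $\Gamma$, which has rank $h$. They satisfy (8), and
$$\nu_\Gamma\le18/\lfloor p/h\rfloor\le36h/p .$$
Claims 3 and 4 follow by looking at a block in which the two given models differ.

Each row of $\Gamma$ has exactly one non-zero entry. If $h>1$, replace $\Gamma$ by $\Gamma O$, where $O$ is an orthogonal matrix without zero entries. This removes all zeros from $\Gamma$ and changes neither $\Sigma$ nor $\nu_\Gamma$. ∎

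### A.4. Proof of Theorem 4.3(b)

Index the variables by the points and lines of a projective plane, and let $\beta>0$ be small. In the first model, the points are sources with error variance $\{1-(q-1)\beta^2\}^{-1}$. Each line has its $q$ points as parents, with weights $\beta$, and has unit error variance. The second model exchanges the roles of points and lines. By (2),
$$K=\begin{pmatrix}I+\beta^2J&-\beta E^T\\-\beta E&I\end{pmatrix},\qquad K'=\begin{pmatrix}I&-\beta E^T\\-\beta E&I+\beta^2J\end{pmatrix}.$$

Put $s=(2p)^{-1/2}$ and
$$u=\big(\sqrt{s^2+\beta^2}\,\mathbf 1,\ s\mathbf 1\big),\qquad u'=\big(s\mathbf 1,\ \sqrt{s^2+\beta^2}\,\mathbf 1\big).$$
Then $K-uu^T=K'-u'u'^T$. As $\beta\to0$, we have $K\to I$ and $|u|^2\to1/2$, so this matrix is positive definite for small $\beta$. By the Sherman–Morrison formula, the choice
$$\Gamma=\frac{(I-B)K^{-1}u}{\sqrt{1-u^TK^{-1}u}}$$
gives $\Sigma^{-1}=K-uu^T$. Define $\Gamma'$ in the same way. The two models then have the same $\Sigma$.

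As $\beta\to0$, we have $B\to0$ and $D\to I$, and both $u$ and $\Gamma$ tend to positive multiples of $\mathbf 1$. The same holds in the second model. This gives the stated bounds.

In both DAGs, every sink has $q\ge3$ pairwise non-adjacent parents, so every edge lies in a v-structure. By (F1), each CPDAG equals its DAG.

It remains to prove faithfulness. By symmetry we consider only the first model. After rescaling the points to unit variance, $\mathcal N(0,K^{-1})$ becomes the law of $(Y,\,tEY+\epsilon)$. Here $Y$ and $\epsilon$ are independent standard Gaussian vectors, and $t=\beta\{1-(q-1)\beta^2\}^{-1/2}$.

Let $i\ne j$ be d-connected given a set $U$. Let $E_0$ be the submatrix of $E$ whose rows are the lines in $U$ and whose columns are the points outside $U$. Let $x_i$ be the 0–1 vector, indexed by the points outside $U$, that indicates $i$ itself if $i$ is a point and the points on $i$ if $i$ is a line. Up to a power of $t$, the conditional covariance of $X_i$ and $X_j$ given $X_U$ is, for small $t$,
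$$x_i^T(I+t^2E_0^TE_0)^{-1}x_j=\sum_{m\ge0}(-t^2)^m\,x_i^T(E_0^TE_0)^mx_j .$$

On a d-connecting path, the interior points lie outside $U$. The interior lines are colliders without children, so they lie in $U$. If the path has $m$ interior lines, then $x_i^T(E_0^TE_0)^mx_j>0$. The conditional covariance is therefore a non-zero rational function of $t$. There are finitely many triples $(i,j,U)$, so the model is faithful for all sufficiently small $\beta>0$. ∎

### A.5. Proof of Theorem 4.5

**Lemma A.5.** *Suppose that $\hat\Sigma_n^{-1}=K-L+Z$ with $\|Z\|_2\le\eta$, and that $\nu_L\le1/(500d)$. Then the first stage of Algorithm 3.1, run with $\eta_n=\eta$, returns a matrix $\hat K$ that vanishes outside the support of $K$ and satisfies $\|\hat K-K\|_\infty\le10\eta$.*

*Proof.* We show that the loop preserves the following property: $\hat K-K$ vanishes outside the support of $K$, and $\|\hat K-K\|_\infty\le\zeta$. It holds at the start.

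Consider one pass, so that $\eta\le\zeta/10$. Put
$$\lambda=4d\zeta,\qquad F=\hat K-K-Z,\qquad Y=\hat K-\hat\Sigma_n^{-1}=L+F .$$
Write $[V]$ for the largest Euclidean norm of a row of $V$. We use the bounds $[VV']\le[V]\|V'\|_2$ and $\|VV'^T\|_\infty\le[V][V']$. Each row of $\hat K-K$ has absolute sum at most $\lambda/4$. Therefore
$$\|F\|_2\le\lambda/2,\qquad[FV]\le\tfrac\lambda4[V]+\eta\quad\text{whenever }\|V\|_2\le1. \tag{9}$$

Let $P$ be the orthogonal projector onto the column space of $L$. Let $\hat P$ be the spectral projector of $Y$ for the eigenvalues above $\lambda$, and let $Q=I-\hat P$. Put
$$\omega=[P]=\sqrt{\nu_L},\qquad\hat\omega=[\hat P],\qquad\psi=\omega+\eta/\lambda .$$

First we bound $\hat\omega$. Let $Y^+$ be the pseudoinverse of $Y\hat P$, so that $\|Y^+\|_2\le1/\lambda$. Then $\hat P=LY^++F\hat PY^+$, which gives $\|LY^+\|_2\le3/2$. Using $L=PL$ and (9),
$$\hat\omega\le\tfrac32\omega+\tfrac14\hat\omega+\eta/\lambda,\qquad\text{so}\qquad\hat\omega\le2\psi .$$

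Next we bound $[QL]$. Since $L\succeq0$, all eigenvalues of $Y$ are at least $-\lambda/2$. Hence $\|YQ\|_2\le\lambda$ and $\|LQ\|_2\le3\lambda/2$. As $Q$ commutes with $Y$,
$$QL=Q(Y-F)P=PLQP+FQP-FP+\hat PFP .$$
Using $[QP]\le\omega+\hat\omega$ and (9), we get
$$[QL]\le\tfrac32\lambda\omega+\big\{\tfrac\lambda4(\omega+\hat\omega)+\eta\big\}+\big\{\tfrac\lambda4\omega+\eta\big\}+\tfrac\lambda2\hat\omega\le\tfrac72\lambda\psi .$$

Now $\hat L-L=Y\hat P-L=(F\hat P)\hat P-P(QL)^T$. Therefore
$$\|\hat L-L\|_\infty\le[F\hat P]\hat\omega+\omega[QL]\le7\lambda\psi^2\le56d\nu_L\zeta+\frac{7\eta^2}{2d\zeta}\le0.147\zeta .$$
It follows that $\|\hat\Sigma_n^{-1}+\hat L-K\|_\infty\le\eta+0.147\zeta<\zeta/4$. Thresholding at $\zeta/4$ removes every entry outside the support of $K$ and leaves an error of at most $\zeta/2$. This is the required property for the next value of $\zeta$. The loop ends with $\zeta<10\eta$. ∎

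*Proof of Theorem 4.5.* By (B1) and Lemma A.2, $\nu_L\le1/(500d_n)$.

For Gaussian samples with $p_n/n\to0$, we have $\|\Sigma^{-1/2}\hat\Sigma_n\Sigma^{-1/2}-I\|_2=O_P(\sqrt{p_n/n})$ (Vershynin, 2012, Corollary 5.35). Also $\|\Sigma^{-1}\|_2\le\|K\|_2\le d_n\|K\|_\infty$. By (B2) and (B5),
$$\|\hat\Sigma_n^{-1}-\Sigma^{-1}\|_2=O_P(d_nn^{-\alpha/2}).$$

Take $\eta_n=n^{-\alpha''}$ with $\alpha'<\alpha''<\alpha/2$. By (B3), Lemma A.5 applies with probability tending to one. On that event $\|\hat K-K\|_2\le10d_n\eta_n$, and (B5) gives
$$(1-\delta_n)K\preceq\hat K\preceq(1+\delta_n)K,\qquad\delta_n=O(d_n\eta_n)=o(c_n).$$

Inversion reverses the order $\preceq$, while principal submatrices and Schur complements preserve it. So every $2\times2$ conditional covariance matrix computed from $\hat K^{-1}$ lies between $(1+\delta_n)^{-1}$ and $(1-\delta_n)^{-1}$ times the true one. All partial correlations therefore have error $O(\delta_n)$, uniformly.

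By (B4), for large $n$ every test with a conditioning set of size at most $k_n+\ell_n$ is answered correctly. Faithfulness and (F3) complete the proof. ∎
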